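# Association network learning from two-sided sketches: sharp recovery theory for Gaussian Kronecker designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multivariate regression with a sparse singular value decomposition, orthogonality makes the Gram matrix of the noiseless responses a two-sided sketch $XMX^T$ of a sparse matrix $M$, the association network of the predictors. The sketch has $n^2$ entries, but it cannot be a restricted isometry of order above $n$. We determine, up to absolute constants, the expected supremum of a sketch with independent Gaussian factors over an arbitrary bounded set of matrices, and we prove a companion lower inequality. For Gaussian designs with well-conditioned covariances, it follows that $n_i\asymp t_i\log p$ rows in factor $i$ allow $L_1$ minimization to recover, simultaneously and stably, every matrix with at most $t_1$ nonzeros per column, $t_2$ per row and $t_1t_2$ in total. These sizes are optimal for $L_1$ minimization up to constants when each dimension exceeds $t_i$ by a power of $p$. Under such designs, a network with $s$ nonzero entries and maximum degree $d$ can be learned from order $(d+\sqrt s)\log p$ observations, whatever the rank, exactly if there is no noise. With enough responses, order $d+\sqrt s$ is necessary. We also obtain the minimax rate of sparse Gaussian covariance sketching with sufficiently many replicates, and a nonuniform extension to tensors.

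## 1. Introduction

Studies of expression quantitative trait loci often measure thousands of traits and markers on about a hundred individuals. The goal is to find groups of markers that act together. Traits are cheap to add and individuals are not, so one wants to know how large a network a given number of individuals can reveal.

Consider the multivariate regression model
$$
Y=XC^*+E,\qquad C^*=U^*D^*V^{*T}=\sum_{j=1}^r d_j^*u_j^*v_j^{*T},\tag{1}
$$
where $Y\in\mathbb R^{n\times q}$, $X\in\mathbb R^{n\times p}$, and the singular vectors are sparse and orthonormal. Uematsu et al. (2017) proposed sparse orthogonal factor regression (SOFAR) for this model. Their theory requires $n$ to exceed the number of nonzero coefficients and the square of the number of responses.

Orthogonality offers a different route. Since $V^{*T}V^*=I$, the noiseless responses satisfy
$$
YY^T=XM^*X^T,\qquad M^*=C^*C^{*T}=\sum_j d_j^{*2}u_j^*u_j^{*T}.\tag{2}
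$$
An entry of $M^*$ vanishes unless its two predictors share a layer. We call $M^*$ the *association network*. Equation (2) gives about $n^2/2$ linear measurements of it, which suggests that $n$ individuals can reveal nearly $n^2$ edges. We are thus led to the two-sided model
$$
W=XM^*Z^T+\Xi,\qquad X\in\mathbb R^{n_1\times p_1},\quad Z\in\mathbb R^{n_2\times p_2},\tag{3}
$$
whose design is the Kronecker product $Z\otimes X$.

Standard sparse recovery theory does not reach this scale. The restricted isometry constant of a Kronecker product is no better than those of its factors (Jokar and Mehrmann, 2009; Duarte and Baraniuk, 2012). Indeed, a single column with $n_1+1$ nonzeros can lie in the kernel. Two extreme support patterns are understood. Matrices confined to few rows can be handled one factor at a time (Bahmani and Romberg, 2015; Roth et al., 2018; Foucart et al., 2020). Diagonal matrices lead to designs with independent columns (Fengler and Jung, 2019). Independent quadratic measurements (Chen et al., 2015) would cost one individual per measurement. Sharan et al. (2019) proved uniqueness of compressed factorizations with random sparse factors when $n$ exceeds the rank.

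The closest work is that of Dasarathy et al. (2015). For sketches built from sparse random bipartite graphs, they showed that $L_1$ minimization recovers a fixed $p\times p$ matrix with at most $d$ nonzeros per row and column from $O(\sqrt{dp}\log p)$ rows. They pointed out that Gaussian width arguments are unavailable for Kronecker designs. Their preprint leaves open the correct scaling for rectangular problems, the analysis of the penalized estimator under noise, and the tensor case.

This paper supplies the missing Gaussian theory and answers these three questions for Gaussian designs. There are three main steps. First, we prove analogues of the inequalities of Chevet (1978) and Gordon (1988) that apply to Kronecker products and arbitrary sets of matrices, with no logarithmic loss. Second, we derive a restricted eigenvalue inequality involving the row, column and entrywise $L_1$ norms. Third, we show that the entrywise $L_1$ penalty alone suffices for uniform recovery. The conclusion is that, up to constants, the sample sizes needed to recover every dense $t_1\times t_2$ block also suffice for every other pattern with the same row, column and total counts.

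Section 2 describes the estimators and their applications. Section 3 states the results, and Section 4 discusses computation. All proofs are in the Supplementary Material.

## 2. Association network learning via two-sided regression

### 2.1. Sparse two-sided regression

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. The $i$th largest singular value is $\sigma_i(\cdot)$, and $M_S$ is $M$ with the entries outside $S$ set to zero. Define
$$
\|M\|_{\rm col}=\Big\{\sum_j\Big(\sum_i|m_{ij}|\Big)^2\Big\}^{1/2},\qquad \|M\|_{\rm row}=\|M^T\|_{\rm col}.
$$

**Definition 1 (Admissible support).** Let $t_1,t_2$ be positive integers. A set of matrix positions is $(t_1,t_2)$-*admissible* if it has at most $t_1$ elements in each column, $t_2$ in each row and $t_1t_2$ in total. A matrix is admissible if its support is.

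Without noise we use *basis pursuit*, which minimizes $\|M\|_1$ subject to $XMZ^T=W$. With noise we use the Lasso
$$
\widetilde M\in\arg\min_M\big\{(2n_1n_2)^{-1}\|W-XMZ^T\|_F^2+\lambda\|M\|_1\big\}.\tag{4}
$$

For Frobenius loss we use least squares over shrinking neighborhoods, a device familiar from multistage methods such as that of Agarwal et al. (2012). Put
$$
\nu(\Delta)=\max\Big\{\|\Delta\|_F,\ \frac{\|\Delta\|_{\rm col}}{\sqrt{2t_1}},\ \frac{\|\Delta\|_{\rm row}}{\sqrt{2t_2}},\ \frac{\|\Delta\|_1}{\sqrt{2t_1t_2}}\Big\}.
$$
Take $M_0=0$, any $\rho_0\ge\|M^*\|_F$, and $\rho_k=2^{-k}\rho_0$. Iterate
$$
M_k'\in\arg\min_{\nu(M-M_k)\le\rho_k}\|W-XMZ^T\|_F,\qquad M_{k+1}=\Pi(M_k'),\tag{5}
$$
where $\Pi$ returns a nearest admissible matrix in Frobenius norm. As $M_k$ is admissible, $\|M_{k+1}-M_k\|_F\le2\rho_k$. Hence the limit $\widehat M$ exists and $\|\widehat M-M_k\|_F\le4\rho_k$.

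### 2.2. Applications

#### 2.2.1. Sparse orthogonal factor regression

Split the observations in (1) into halves $(X_1,Y_1)$ and $(X_2,Y_2)$. Then $W=Y_1Y_2^T$ follows (3) with independent designs $X_1,X_2$ and $M^*=C^*C^{*T}$. Regression on cross-products of traits goes back to Haseman and Elston (1972). The eigendecomposition of the symmetrized estimate gives estimates of $U^*$ and $D^{*2}$.

#### 2.2.2. Covariance sketching

Suppose $Y=XC^*$, where the columns of $C^*$ are independent $N(0,M^*)$ vectors. This is the Gaussian version of the covariance sketching model of Dasarathy et al. (2015). Here we take $W=Y_1Y_2^T/q$.

#### 2.2.3. Regression with covariates on both sides

When the responses have their own covariates $Z$, model (3) is the growth curve model of Potthoff and Roy (1964). Our results allow both sets of covariates to be high-dimensional.

## 3. Theoretical properties

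### 3.1. Technical conditions

**Condition 1 (Design).** The matrices $X$ and $Z$ are independent, with i.i.d. rows from $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$. The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/\kappa,\kappa]$. We put $L=\log p$, where $p\ge\max(p_1,p_2,n_1,n_2,3)$.

**Condition 2 (Sample size).** For $i=1,2$, we have $n_i\ge c_0t_iL$, where $c_0$ is a sufficiently large constant depending only on $\kappa$.

**Condition 3 (Multivariate regression).** In (1), $n$ is even and $4\le n\le p$. The rows of $X$ are i.i.d. centered Gaussian with covariance eigenvalues in $[1/\kappa,\kappa]$. The matrix $E$ is independent of $X$, with i.i.d. rows from $N(0,\Sigma_e)$ and $\|\Sigma_e\|_2\le\sigma^2$.

The covariances need not be known. Throughout, $c$ and $c'$ denote large and small positive constants that may change between occurrences. They depend only on $\kappa$, and are absolute in Theorem 1 and Lemma 1.

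### 3.2. Main results

Let $\mathcal L_m$ be the set of matrices $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $\|\Lambda\|_F\le1$.

**Theorem 1 (Chevet and Gordon inequalities for matrices).** *Let $m\le n$. Let $G\in\mathbb R^{m\times p_1}$, $H\in\mathbb R^{n\times p_2}$ and $H'\in\mathbb R^{m\times p_2}$ be independent standard Gaussian matrices.*

*(a) For every nonempty bounded $T\subset\mathbb R^{p_1\times p_2}$, up to absolute constant factors,*
$$
\mathbb E\sup_{M\in T}\|GMH^T\|_F\ \asymp\ \sqrt n\,\mathbb E\sup_{M\in T}\|GM\|_F+\sqrt m\,\mathbb E\sup_{M\in T}\|MH^T\|_F+\chi_m(T),
$$
*where $\chi_m(T)=\mathbb E\sup_{M\in T,\,\Lambda\in\mathcal L_m}\langle M,G^T\Lambda H'\rangle$.*

*(b) Let $n\ge256m$ and let $\mathcal N\subset\mathbb R^{p_2\times m}$ be nonempty and bounded. With probability at least $1-4e^{-n/256}$, every $N\in\mathcal N$ satisfies*
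$$
\|HN\|_F\ge c'\sqrt n\,\|N\|_F-c\,\mathbb E\sup_{N'\in\mathcal N}\|H'N'\|_F .
$$

The first two terms in (a) each involve one random factor. The third replaces $mn$ dependent measurements by $m$ independent ones with monotone weights, which makes it easy to bound. For $m=1$, part (b) is Gordon's inequality up to constants. Chaos bounds such as those of Krahmer et al. (2014) would require chaining over the random set $GT$ in operator norm. Our proof instead starts a Frobenius-norm chain at a different resolution for each dyadic block of singular directions.

**Theorem 2 (Restricted eigenvalue inequality).** *Assume Condition 1. Put $\varepsilon_i=(L/n_i)^{1/2}$ and*
$$
\mathcal P(M)=\varepsilon_1\|M\|_{\rm col}+\varepsilon_2\|M\|_{\rm row}+\varepsilon_1\varepsilon_2\|M\|_1 .
$$
*With probability at least $1-ce^{-c'\min(n_1,n_2)}$, every $M\in\mathbb R^{p_1\times p_2}$ satisfies*
$$
c'\|M\|_F-c\,\mathcal P(M)\le\frac{\|XMZ^T\|_F}{\sqrt{n_1n_2}}\le c\|M\|_F+c\,\mathcal P(M).\tag{6}
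$$

This is the Kronecker counterpart of the inequality of Raskutti et al. (2010). Under Condition 2, it shows that the design preserves the norms of all admissible matrices up to constant factors.

**Theorem 3 (Uniform recovery).** *Assume Conditions 1 and 2. With probability at least $1-ce^{-c'\min(n_1,n_2)}$, the following statements hold simultaneously for all admissible $S$ and all $M^*$ and $\Xi$ in (3). Here $\lambda_0=\|X^T\Xi Z\|_\infty/(n_1n_2)$.*

*(a) For every matrix $\Delta$,*
$$\|\Delta_S\|_1\le\tfrac18\|\Delta\|_1+c\{t_1t_2/(n_1n_2)\}^{1/2}\|X\Delta Z^T\|_F .$$

*(b) If $\Xi=0$, every basis pursuit solution $M$ satisfies $\|M-M^*\|_1\le3\|M^*_{S^c}\|_1$. In particular, every admissible $M^*$ is recovered exactly.*

*(c) If $\lambda\ge2\lambda_0$ and $\lambda>0$, then*
$$
\frac{\|X(\widetilde M-M^*)Z^T\|_F^2}{n_1n_2}+\lambda\|\widetilde M-M^*\|_1\le ct_1t_2\lambda^2+8\lambda\|M^*_{S^c}\|_1 .
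$$

*(d) If $M^*$ is admissible, then $\|\widehat M-M^*\|_F\le c\sqrt{t_1t_2}\,\lambda_0$.*

Condition 2 is sharp for basis pursuit. Recovery of all admissible matrices includes those supported on one row or one column. Each factor must therefore recover all $t_i$-sparse vectors by $L_1$ minimization. Foucart et al. (2010) showed that such recovery of all $2s$-sparse vectors in $\mathbb R^N$ requires at least $s\log\{N/(4s)\}/\log9$ rows. Thus, when $t_i\ge2$ and $p_i/t_i\ge p^{\epsilon}$ for a fixed $\epsilon>0$, no choice of designs improves the order $t_i\log p$.

The theorem is also nearly sharp for each individual support. Suppose a support has maximum column count $d_1$, maximum row count $d_2$ and size $s$. Taking $t_i=\lfloor n_i/(c_0L)\rfloor$ shows that
$$
n_1\ge cd_1L,\qquad n_2\ge cd_2L,\qquad n_1n_2\ge csL^2
$$
suffice. By dimension counting, $n_1\ge d_1$, $n_2\ge d_2$ and $n_1n_2\ge s$ are necessary even when the support is known.

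We now return to model (1).

**Theorem 4 (Sample size for association network learning).** *For (a) and (b), assume that Condition 3 holds, $M^*=C^*C^{*T}$ is $(t,t)$-admissible, and $n\ge2c_0t\log p$. The rank and $q$ are unrestricted. Then (a) and (b) hold with probability at least $1-c/p$.*

*(a) The estimator (5), applied as in Section 2.2.1, satisfies*
$$
\|\widehat M-M^*\|_F\le ct\Big\{\sigma\Big(\|C^*\|_2+\frac{\|C^*\|_F}{\sqrt n}\Big)\sqrt{\frac{\log p}n}+\sigma^2\,\frac{\sqrt{q\log p}+\log p}{n}\Big\}.
$$

*(b) If $\sigma=0$, basis pursuit recovers $M^*$. If also the nonzero singular values are distinct and each row of $V^*$ has at most $t$ nonzeros, then an eigendecomposition and $q$ further linear programs recover $(U^*,D^*,V^*)$ up to column signs.*

*(c) Conversely, let $S$ be any symmetric set of positions that contains $(i,i)$ whenever its $i$th row is nonempty. Suppose that $q\ge p$, and that either $|S|>n(n+1)$ or some row of $S$ has more than $n$ elements. For every $X\in\mathbb R^{n\times p}$ there are $C,C'\in\mathbb R^{p\times q}$ such that $XC=XC'$, while $CC^T$ and $C'C'^T$ are distinct and supported in $S$.*

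A network with $s$ nonzero entries and at most $d$ per row is admissible with $t=\max(d,\lceil\sqrt s\,\rceil)$. Parts (b) and (c) therefore match up to a factor of order $\log p$. For example, if the predictors form disjoint modules of size $k$, then $n\asymp\sqrt{kp}\log p$ suffices, even if every predictor is active and $r=p$. Additional responses can also overcome noise. If $\|C^*\|_F^2=O(q)$, the bound in (a) for estimating $M^*/q$ is $O(q^{-1/2})$ with $n$ and $p$ fixed.

**Theorem 5 (Minimax rate for covariance sketching).** *In the model of Section 2.2.2, let $C^*$ be independent of $X$. Let $\mathcal M_d$ consist of the matrices $0\preceq M\preceq2I_p$ with at most $d$ nonzeros per row. Assume $p\ge c$, $2\le d\le p^{0.9}$, $c\sqrt{dp}\log p\le n\le p$ and $q\ge(dp/n)^2\log p$. Put*
$$
\psi=\frac pn\Big(\frac{dp\log p}q\Big)^{1/2}.
$$
*If $X$ satisfies Condition 3, then for each $M^*\in\mathcal M_d$ the estimator (5) with $t_1=t_2=\lceil\sqrt{dp}\,\rceil$ satisfies $\|\widehat M-M^*\|_F\le c\psi$ with probability at least $1-c/p$. Conversely, for every fixed or random $n\times p$ matrix $X$ and every estimator $\check M$,*
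$$
\sup_{M^*\in\mathcal M_d}P(\|\check M-M^*\|_F\ge c'\psi)\ge1/2 .
$$

In this range, Gaussian sketches are rate optimal among all nonadaptive sketches that use the same matrix for every replicate. Compression multiplies the optimal error by a factor of order $p/n$.

Our last result concerns a nonzero tensor $M^*\in\mathbb R^{p_1\times\dots\times p_D}$. For nonempty $I\subset\{1,\dots,D\}$, let $s_I$ be the largest number of nonzeros in a slice obtained by fixing the indices outside $I$. Put $n_I=\prod_{j\in I}n_j$.

**Theorem 6 (Higher orders).** *Let $X_j\in\mathbb R^{n_j\times p_j}$ be independent standard Gaussian matrices, let $p\ge\max(p_1,\dots,p_D,3)$, and fix $M^*$. Suppose $n_I\ge c_Ds_I(\log p)^{3D}$ for every nonempty $I$, where $c_D$ is large and depends only on $D$. Then basis pursuit recovers $M^*$ from $(X_1\otimes\dots\otimes X_D)M^*$ with probability at least $1-1/p$.*

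The conditions $n_I\ge s_I$ are necessary even with known support. Unlike Theorem 3, Theorem 6 concerns one fixed tensor and loses extra logarithms. We have not proved a uniform version for $D\ge3$.

## 4. Implementation

Basis pursuit is a linear program and (4) is a convex quadratic program. Neither requires $t_1$ or $t_2$. The minimization in (5) is a second-order cone program.

The map $\Pi$ is computed by a minimum-cost flow. Join a source to each row with capacity $t_2$, each column to a sink with capacity $t_1$, and row $i$ to column $j$ with capacity one and cost $-m_{ij}^2$. Limit the total flow to $t_1t_2$. An integral optimum identifies the entries to retain. Since $\|\widehat M-M_k\|_F\le4\rho_k$, a conservative choice of $\rho_0$ costs only logarithmically many extra iterations.

---

# Supplementary Material

We repeatedly use Gaussian concentration: a $b$-Lipschitz function of a standard Gaussian array exceeds its mean by more than $bu$ with probability at most $e^{-u^2/2}$. We also use Chevet's inequality. If $G$ is standard Gaussian with $m$ rows and $g$ is a standard Gaussian vector, then for bounded symmetric $T$,
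$$
\mathbb E\sup_{v\in T}\|Gv\|_2\le\sqrt m\sup_{v\in T}\|v\|_2+\mathbb E\sup_{v\in T}g^Tv .
$$

For $B\in\mathbb R^{p\times m}$, append zero columns until there are $2^b-1$, with $b$ minimal. Let $B^{(\ell)}$ consist of columns $2^\ell,\dots,2^{\ell+1}-1$, for $0\le\ell<b$. Note that $2^\ell\le m$. Define
$$
\alpha(B)=\sum_\ell2^\ell\sigma_{2^\ell}(B^{(\ell)}),\qquad \beta(B)=\sum_\ell2^{\ell/2}\|B^{(\ell)}\|_F .
$$
The Gaussian width of $\mathcal T\subset\mathbb R^{p\times m}$ is $w(\mathcal T)=\mathbb E\sup_{B\in\mathcal T}{\rm tr}(H'B)$, where $H'\in\mathbb R^{m\times p}$ is standard Gaussian.

## A. Proofs of main results

### A.1. Proof of Theorem 1

For $\Lambda\in\mathcal L_m$, monotonicity gives $\sum_\ell2^\ell\lambda_{2^\ell}^2\le2$. By the Cauchy–Schwarz inequality, every $N$ with $m$ columns satisfies
$$
\beta(N\Lambda)\le\sqrt2\,\|N\|_F.\tag{A.1}
$$

**Part 1: Proof of (a).** The singular value decomposition gives
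$$
\|GMH^T\|_F=\sup_{V,\Lambda}\|HM^TG^TV\Lambda\|_*,
$$
where $V$ is $m\times m$ orthogonal and $\Lambda\in\mathcal L_m$. Condition on $G$ and apply Lemma 1(a) of Section B.1 to the set $\{M^TG^TV\Lambda\}$. Maximizing over $V$ shows that its width is $\mathbb E_{H'}\sup_{M,\Lambda}\|GMH'^T\Lambda\|_*$. With (A.1), this yields
$$
\mathbb E\sup_M\|GMH^T\|_F\le c\sqrt n\,\mathbb E\sup_M\|GM\|_F+c\,\mathbb E\sup_{M,\Lambda}\|GMH'^T\Lambda\|_* .
$$
Now condition on $H'$ and apply Lemma 1(a) to $G$ and the set $\{MH'^T\Lambda\}$. The last expectation is at most
$$
c\sqrt m\,\mathbb E\sup_M\|MH'^T\|_F+c\,\chi_m(T).
$$
As $m\le n$, replacing $H'$ by $H$ only increases the first term. This proves the upper bound.

For the lower bound, a centered Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|_2^4\le3(\mathbb E\|\xi\|_2^2)^2$. Hölder's inequality then gives $\mathbb E\|\xi\|_2\ge(\mathbb E\|\xi\|_2^2/3)^{1/2}$. Moving the expectation over $H$, or over $G$, inside the supremum produces the first two terms. The third follows from
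$$
\langle M,G^T\Lambda H'\rangle={\rm tr}(GMH'^T\Lambda)\le\|GMH'^T\|_F .
$$

**Part 2: Proof of (b).** For nonzero $N\in\mathcal N$, let $V$ be an $m\times m$ orthogonal matrix of its right singular vectors. Put $\Lambda={\rm diag}\{\sigma_i(N)\}/\|N\|_F$ and $B=NV\Lambda$. The columns of $B$ are orthogonal, and their lengths $b_1\ge b_2\ge\cdots$ sum to $\|N\|_F$. The lengths in block $\ell+1$ sum to at most $2^{\ell+1}\sigma_{2^\ell}(B^{(\ell)})$. Hence
$$
\|N\|_F\le b_1+2\alpha(B)\le3\alpha(B).
$$
Also $\|HB\|_*\le\|HN\|_F$ and ${\rm tr}(H'B)\le\|H'N\|_F$. Lemma 1(b), applied to the set of these matrices $B$, completes the proof. ∎

### A.2. Proof of Theorem 2

By symmetry, assume $n_1\le n_2$.

*Step 1: One factor.* Let $X'$ consist of the first $m$ rows of $X$. Apply Chevet's inequality and concentration to the set $\{v:\sqrt m\|v\|_2+\sqrt L\|v\|_1\le1\}$. We obtain a random variable $\xi$ with $\mathbb E\xi\le c$ and $P(\xi>c)\le e^{-m/2}$ such that
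$$
\|X'v\|_2\le\xi(\sqrt m\|v\|_2+\sqrt L\|v\|_1)\quad\text{for all }v.\tag{A.2}
$$
By Theorem 1 of Raskutti et al. (2010), with probability at least $1-ce^{-c'm}$,
$$
\|X'v\|_2\ge c'\sqrt m\|v\|_2-c\sqrt L\|v\|_1\quad\text{for all }v.\tag{A.3}
$$
Applying these bounds to each column and using Minkowski's inequality gives
$$
c'\sqrt m\|M\|_F-c\sqrt L\|M\|_{\rm col}\le\|X'M\|_F\le\xi(\sqrt m\|M\|_F+\sqrt L\|M\|_{\rm col}).\tag{A.4}
$$

*Step 2: The term $\chi_m$.* Entry $(i,j)$ of $G^T\Lambda H'$ is $\sum_a\lambda_ag_{ai}h'_{aj}$. For fixed $(i,j)$, the products are independent, centered and subexponential. Bernstein's inequality and a union bound over at most $p^3$ sums give a random variable $\zeta$ with $\mathbb E\zeta\le c$ such that
$$
\Big|\sum_{a=2^\ell}^{b}g_{ai}h'_{aj}\Big|\le\zeta(\sqrt{2^\ell L}+L)
$$
for all $i,j,\ell$ and all $b\le m$ with $2^\ell\le b<2^{\ell+1}$. Summation by parts within each block, followed by the Cauchy–Schwarz inequality, yields
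$$
\|G^T\Lambda H'\|_\infty\le\zeta\sum_\ell\lambda_{2^\ell}(\sqrt{2^\ell L}+L)\le c\zeta\Big\{\sum_\ell(L+2^{-\ell}L^2)\Big\}^{1/2}\le c\zeta L .
$$
The last step uses that there are at most $1+\log_2p$ blocks. Thus $\chi_m(T)\le cL\sup_{M\in T}\|M\|_1$.

*Step 3: A conditional mean.* For $0<\eta\le1$, let $T_\eta=\{M:\|M\|_F\le1,\ \mathcal P(M)\le\eta\}$. For $m\le k\le n_2$, define
$$
\Omega_k(X')=\mathbb E_H\sup_{M\in T_\eta}\|X'MH^T\|_F,
$$
where $H$ is standard Gaussian with $k$ rows. By Jensen's inequality, replacing a Gaussian covariance by the larger covariance $\kappa I$ increases the mean of a convex function. Theorem 1(a), the upper bound in (A.4) for each factor, and Step 2 therefore give
$$
\mathbb E\,\Omega_k(X')\le c(\sqrt{mk}+\eta\sqrt{n_1n_2}).
$$
As a function of $X'\Sigma_1^{-1/2}$, the quantity $\Omega_k$ has Lipschitz constant at most
$$
\sqrt\kappa\,\mathbb E\sup_{M\in T_\eta}\|MH^T\|_F\le c(\sqrt k+\eta\sqrt{n_2}).
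$$
Hence, with probability at least $1-e^{-m/2}$,
$$
\Omega_k(X')\le c(\sqrt{mk}+\eta\sqrt{n_1n_2}).\tag{A.5}
$$

*Step 4: The upper bound.* Take $\eta=1$, $m=n_1$ and $k=n_2$. Condition on an $X$ satisfying (A.5) and $\xi\le c$. Then $\sup_{T_1}\|XMZ^T\|_F$ has mean at most $c\sqrt{n_1n_2}$. By (A.4), its Lipschitz constant in $Z\Sigma_2^{-1/2}$ is at most $c\sqrt{n_1}$. Concentration and homogeneity prove the upper bound in (6).

*Step 5: The lower bound.* Take $m=k=\lfloor\gamma n_1\rfloor$ for a small constant $\gamma\le1/256$. We may assume $m\ge1$, since otherwise the probability claim is vacuous for large $c$. Condition on an $X'$ satisfying (A.3) and (A.5). Apply Theorem 1(b) to
$$
\mathcal N=\{\Sigma_2^{1/2}M^TX'^T:M\in T_\eta\}.
$$
Its expectation term is at most $\sqrt\kappa\,\Omega_m(X')$. With conditional probability at least $1-4e^{-n_2/256}$, every $M\in T_\eta$ with $\|M\|_F=1$ therefore satisfies
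$$
\|XMZ^T\|_F\ge\|X'MZ^T\|_F\ge c'\sqrt{mn_2}-cm-c\eta\sqrt{n_1n_2}.
$$
Choose first $\gamma$ and then $\eta$ small. The right side is then at least a positive constant times $\sqrt{n_1n_2}$. This proves the lower bound in (6) when $\mathcal P(M)\le\eta\|M\|_F$. For all other $M$, that bound is nonpositive once $c$ is large. ∎

We record one feature of Step 5. The event imposed on $X$ does not depend on $\Sigma_2$, and the same event serves if $M$ is restricted to a subset of its columns. Given that event, the failure probability over $Z$ is at most $4e^{-n_2/256}$.

### A.3. Proof of Theorem 3

Assume $n_1\le n_2$, and put $A=X/\sqrt{n_1}$ and $B=Z/\sqrt{n_2}$. Let $\tau_i=Kt_i$, where the integer $K$ is chosen below. The constant $c_0$ is then taken large relative to $K$, so that $\varepsilon_i\sqrt{\tau_i}$ is small. The constants in Steps 1–3 do not depend on $K$.

**Part 1: Proof of (a).**

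*Step 1: Removing rows and columns.* Consider index sets with $|R|\le\tau_1$ and $|J|\le\tau_2$. Let $P_R$ and $Q_J$ project onto the orthogonal complements of the column spans of $A_R$ and $B_J$. We claim that, with the stated probability, (6) and the following bounds hold for all such $R$ and $J$:
$$
\sigma_{\min}(A_R)\ge c',\qquad\|Av\|_2\le c(\|v\|_2+\varepsilon_1\|v\|_1),\tag{A.6}
$$
$$
\|v\|_2\le c(\|P_RAv\|_2+\varepsilon_1\|v\|_1)\quad\text{if }v_R=0,\tag{A.7}
$$
their analogues for $B$, and
$$
\|M\|_F\le c\{\|P_RAMB^TQ_J\|_F+\mathcal P(M)\}\quad\text{if }{\rm supp}(M)\subset R^c\times J^c.\tag{A.8}
$$

The bounds (A.6) follow from (A.2) and (A.3). For the others, choose $\lceil n_1/2\rceil$ orthonormal vectors in the range of $P_R$, as functions of $X_R$, and collect them in $O_R$. By Gaussian regression on $X_R$, the matrix $O_R^TX_{R^c}$ has i.i.d. centered Gaussian rows. Their covariance is a Schur complement of $\Sigma_1$, so its eigenvalues lie in $[1/\kappa,\kappa]$. Construct the corresponding matrix from $Z$ for each $J$.

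There are at most $e^{2\tau_1L}$ choices of $R$ and $e^{2\tau_2L}$ choices of $J$. A union bound in (A.3) gives (A.7) and its analogue. Another shows that every $O_R^TX_{R^c}$ satisfies the event in Step 5 of Section A.2, except with probability $ce^{2\tau_1L-c'n_1}$. Given such an $X$, the remark after that proof bounds the probability that (A.8) fails for some pair by $4e^{2(\tau_1+\tau_2)L-n_2/512}$. Condition 2 proves the claim.

*Step 2: The light block.* Fix $\Delta\ne0$, and put
$$
h=\|\Delta\|_1,\qquad e=\|A\Delta B^T\|_F,\qquad u=e+h/\sqrt{\tau_1\tau_2}.
$$
Let $R$ contain the rows with $L_1$ norm above $h/\tau_1$, and $J$ the columns with $L_1$ norm above $h/\tau_2$. Then $|R|\le\tau_1$ and $|J|\le\tau_2$. Write
$$
\Delta=\Delta_{00}+\Delta_{10}+\Delta_{01}+\Delta_{11},
$$
with the terms supported on $R^c\times J^c$, $R\times J^c$, $R^c\times J$ and $R\times J$, respectively.

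We have $\|\Delta_{00}\|_{\rm col}^2\le h^2/\tau_2$ and $\|\Delta_{00}\|_{\rm row}^2\le h^2/\tau_1$, so $\mathcal P(\Delta_{00})\le3u$. The projections in (A.8) annihilate the images of the other three blocks. Hence $\|\Delta_{00}\|_F\le cu$. By the upper bound in (6),
$$
\Gamma=A(\Delta_{10}+\Delta_{01}+\Delta_{11})B^T\quad\text{satisfies}\quad\|\Gamma\|_F\le cu .
$$

*Step 3: The heavy blocks.* Since $\Gamma Q_J=A\Delta_{10}B^TQ_J$, (A.6) gives $\|\Delta_{10}B^TQ_J\|_F\le cu$. Let $v_i$ be the rows of $\Delta_{10}$. The analogues of (A.6) and (A.7) for $B$ imply
$$
\sum_{i\in R}(\|v_i\|_2+\|Bv_i\|_2)\le c(\sqrt{\tau_1}\,u+\varepsilon_2h)\le c\sqrt{\tau_1}\,u .
$$
The same argument applies to the columns of $\Delta_{01}$, with $A$ and $\tau_2$ in place of $B$ and $\tau_1$.

Let $A_R^+$ and $B_J^+$ be the pseudoinverses of $A_R$ and $B_J$, padded with zero rows. Their operator norms are at most $c$, and
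$$
\Delta_{11}=A_R^+\Gamma(B_J^+)^T-\Delta_{10}B^T(B_J^+)^T-A_R^+A\Delta_{01}.
$$
Thus $\Delta=F_0+F_1+F_2$, where
$$
F_0=\Delta_{00}+A_R^+\Gamma(B_J^+)^T,\quad F_1=\Delta_{10}-\Delta_{10}B^T(B_J^+)^T,\quad F_2=\Delta_{01}-A_R^+A\Delta_{01}.
$$
We have $\|F_0\|_F\le cu$. The Euclidean norms of the rows of $F_1$ sum to at most $c\sqrt{\tau_1}u$. Those of the columns of $F_2$ sum to at most $c\sqrt{\tau_2}u$.

For admissible $S$, the Cauchy–Schwarz inequality now gives
$$
\|\Delta_S\|_1\le cu(\sqrt{t_1t_2}+\sqrt{t_2\tau_1}+\sqrt{t_1\tau_2})\le3c\sqrt{Kt_1t_2}\,e+3ch/\sqrt K .
$$
Choosing $K\ge(24c)^2$ proves (a).

**Part 2: Proofs of (b) and (c).** Let $\Delta$ be the estimation error, with $h$ and $e$ as above. The triangle inequality and (a) give
$$
\|M^*\|_1-\|M^*+\Delta\|_1\le2\|\Delta_S\|_1-h+2\|M^*_{S^c}\|_1\le-\tfrac34h+c\sqrt{t_1t_2}\,e+2\|M^*_{S^c}\|_1 .
$$
For basis pursuit, the left side is nonnegative and $e=0$, which proves (b). For the Lasso, optimality yields
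$$
e^2/2\le\lambda h/2+\lambda(\|M^*\|_1-\|M^*+\Delta\|_1).
$$
Therefore $e^2/2+\lambda h/4\le c\lambda\sqrt{t_1t_2}\,e+2\lambda\|M^*_{S^c}\|_1$. The first term on the right is at most $e^2/4+c^2\lambda^2t_1t_2$, which proves (c).

**Part 3: Proof of (d).** Suppose $\|M_k-M^*\|_F\le\rho_k$. Both matrices are admissible, so $\nu(M_k-M^*)\le\rho_k$ and $M^*$ is feasible in (5). For $\Delta=M_k'-M^*$ we obtain $\nu(\Delta)\le2\rho_k$, and optimality gives
$$
e^2\le2\lambda_0\|\Delta\|_1\le6\lambda_0\sqrt{t_1t_2}\,\rho_k .
$$
Condition 2 gives $\mathcal P(\Delta)\le9\rho_k/\sqrt{c_0}$. By (6),
$$
\|M_{k+1}-M^*\|_F\le2\|\Delta\|_F\le c(\lambda_0\sqrt{t_1t_2}\,\rho_k)^{1/2}+\rho_k/4 .
$$
This is at most $\rho_{k+1}$ whenever $\rho_k\ge\rho_*:=16c^2\lambda_0\sqrt{t_1t_2}$. Induct until the first $k$ with $\rho_k<\rho_*$. Then $\|\widehat M-M^*\|_F\le5\rho_k\le5\rho_*$. If $\rho_*=0$, the induction continues indefinitely and $\widehat M=M^*$. ∎

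### A.4. Proof of Theorem 4

**Part 1: Proof of (a).** Here $\Xi=X_1C^*E_2^T+E_1C^{*T}X_2^T+E_1E_2^T$. By Chevet's inequality and concentration, with probability at least $1-c/p$ all columns of $X_1$ and $X_2$ have length at most $c\sqrt n$, and
$$
\|X_iC^*\|_2\le c(\sqrt n\|C^*\|_2+\|C^*\|_F),\qquad i=1,2 .
$$
Condition on such a design. In each entry of $X_1^T\Xi X_2$, the first two terms are centered Gaussian with standard deviation at most
$$
cn\sigma(\sqrt n\|C^*\|_2+\|C^*\|_F).
$$
The third term has the law of $\sum_{l=1}^q\mu_lg_lg_l'$, with independent standard normal variables and $0\le\mu_l\le cn\sigma^2$. Gaussian and Bernstein tail bounds over the $p^2$ entries show that, except with probability $c/p$, $\lambda_0$ is at most $c$ times the expression in braces in (a). Theorem 3(d) completes the argument.

**Part 2: Proof of (b).** Theorem 3(b) recovers $M^*$. With distinct singular values, this determines $D^*$, and $U^*$ up to column signs. The matrix $XU^*$ is a Gaussian design with covariance eigenvalues in $[1/\kappa,\kappa]$. By (A.3), every $v$ in its kernel satisfies
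$$
\|v_S\|_1\le c(t\log p/n)^{1/2}\|v\|_1\le\|v\|_1/4\qquad\text{whenever }|S|\le t .
$$
Vector basis pursuit therefore recovers each column of $D^*V^{*T}$ from the corresponding column of $Y$.

**Part 3: Proof of (c).** There is a nonzero symmetric $\Delta$ supported in $S$ with $X\Delta X^T=0$. If $|S|>n(n+1)$, this follows by counting dimensions. If row $i$ has more than $n$ elements, take a nonzero $v\in\ker X$ supported on them and put $\Delta=e_iv^T+ve_i^T$.

Let $P$ be the coordinate projection onto the nonempty rows of $S$. For small $\epsilon>0$, the matrices $M_\pm=P\pm\epsilon\Delta$ are positive semidefinite and satisfy $XM_+X^T=XM_-X^T$. Thus $XM_+^{1/2}=XM_-^{1/2}O$ for some orthogonal $O$. Take $C=M_+^{1/2}$ and $C'=M_-^{1/2}O$, padded with zero columns. ∎

### A.5. Proof of Theorem 5

**Part 1: Upper bound.** With probability at least $1-c/p$, we have $\|X_i\|_2\le c\sqrt p$ and all columns of $X_i$ have length at most $c\sqrt n$. The columns of $2X_i^TX_i/n$ then have squared length at most $cp/n$.

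Given $X$, each entry of $4X_1^T\Xi X_2/n^2$ is a centered average of $q$ independent products of two Gaussian variables, each of variance at most $cp/n$. Since $q\ge\log p$, Bernstein's inequality gives $\lambda_0\le c(p/n)(\log p/q)^{1/2}$, except with probability $c/p$. Apply Theorem 3(d).

**Part 2: Lower bound.** Put $a=d-1$, $g=\lfloor p/(2a)\rfloor$ and $N=a^2g\asymp dp$. Form an $a\times a$ array of independent uniform signed $g\times g$ permutation matrices. Place it in a $p\times p$ matrix $F$ on disjoint sets of row and column indices, with zeros elsewhere. Define
$$
M^*=I+\epsilon(F+F^T),\qquad\epsilon=\gamma(p/n)(\log p/q)^{1/2},
$$
where $\gamma\le1/2$ is a small constant. As $\|F+F^T\|_2\le a$ and $\epsilon a\le1/2$, we have $M^*\in\mathcal M_d$.

Fix $X$, and let $P$ project onto its row space. Because $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence from the data law under $M^*$ to that under $I$ is at most $2q\epsilon^2\|PFP\|_F^2$. The entries of $F$ are centered and uncorrelated, with variances at most $1/g$. Hence
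$$
\mathbb E\|PFP\|_F^2\le g^{-1}\sum_{i,j}P_{ii}P_{jj}\le n^2/g .
$$
The mutual information $\mathcal I$ between $F$ and the data is therefore at most $c\gamma^2N\log p$.

The matrix $F$ is specified by $N$ signed positions, one for each row of each block. If two parameters lie in one Frobenius ball of radius $\epsilon\sqrt N/4$, at most $N/8$ of their signed positions differ. For $p$ large, the prior mass of any such ball is thus at most
$$
\frac{2^N(2g)^{N/8}}{(2^gg!)^{a^2}}\le(2e)^N(2g)^{-7N/8}\le g^{-N/2}.
$$
Fano's inequality bounds the probability that an estimator lies within this radius by
$$
\frac{\mathcal I+\log2}{(N/2)\log g}.
$$
Since $\log g\ge c'\log p$, this is at most $1/2$ for small $\gamma$. Finally, $\epsilon\sqrt N\ge c'\psi$. The prior does not depend on $X$, so averaging covers random designs. ∎

### A.6. Proof of Theorem 6

We use the golfing scheme of Gross (2011). Let $S={\rm supp}(M^*)$, $L=\log p$ and $b=\lceil2DL\rceil$. Choose $b$ disjoint blocks $X_j^{(k)}$ of $m_j=\lfloor n_j/b\rfloor\ge n_j/(2b)$ rows from each factor. The operators
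$$
\Gamma_k=\bigotimes_jm_j^{-1}X_j^{(k)T}X_j^{(k)}
$$
are independent and symmetric, and they vanish on the kernel of $\bigotimes_jX_j$.

Fix $z$ supported in $S$. Expand each factor of $\Gamma_k$ as the identity plus its centered part. Within a row of the $j$th centered part, the entries are uncorrelated and have variances at most $2/m_j$. Thus each coordinate $f$ of $(\Gamma_k-I)z$ satisfies
$$
\mathbb Ef^2\le\|z\|_\infty^2\sum_{I\ne\emptyset}(4b)^{|I|}s_I/n_I .
$$
Since $f$ is a Gaussian polynomial of degree at most $2D$, hypercontractivity gives $\|f\|_{L_\theta}\le\theta^D\|f\|_{L_2}$ for $\theta\ge2$. Take $\theta=6DL$ and $c_D$ large. Markov's inequality and a union bound yield
$$
\|(\Gamma_k-I)z\|_\infty\le\|z\|_\infty/8,
$$
except with probability $p^{-5D}$.

Start from $z_0={\rm sgn}(M^*)$ or from a coordinate tensor in $S$. Define
$$
z_k=-\{(\Gamma_k-I)z_{k-1}\}_S,\qquad y=\sum_{k=1}^b\Gamma_kz_{k-1}.
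$$
By independence, all these recursions contract at every step, except with probability $2bp^{-4D}\le1/p$. Then $\|y_S-z_0\|_\infty\le8^{-b}\le p^{-4D}$ and $\|y_{S^c}\|_\infty\le1/7$. Every kernel element $\Delta$ is orthogonal to $y$, so
$$
|\langle z_0,\Delta\rangle|\le p^{-4D}\|\Delta_S\|_1+\|\Delta_{S^c}\|_1/7 .
$$
Summing over the coordinate tensors gives $\|\Delta_S\|_1\le p^D\|\Delta_{S^c}\|_1$. Taking $z_0={\rm sgn}(M^*)$ then gives
$$
\|M^*+\Delta\|_1\ge\|M^*\|_1+\|\Delta_{S^c}\|_1/2,
$$
and the last term is positive unless $\Delta=0$. ∎

## B. Additional technical details

### B.1. Lemma 1 and its proof

**Lemma 1.** *Let $\mathcal T\subset\mathbb R^{p\times m}$ be nonempty and bounded, and let $H\in\mathbb R^{n\times p}$ be standard Gaussian.*

*(a) There is a random variable $\zeta$ with $\mathbb E\zeta\le c$ such that, for every $B\in\mathcal T$,*
$$\|HB\|_*\le\zeta\{\sqrt n\,\beta(B)+c\,w(\mathcal T)\}.$$

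*(b) If $n\ge256m$, then with probability at least $1-4e^{-n/256}$, every $B\in\mathcal T$ satisfies*
$$\|HB\|_*\ge\sqrt n\,\alpha(B)/22-c\,w(\mathcal T).$$

*Proof of Lemma 1.* Write $w=w(\mathcal T)$. The majorizing measure theorem (Talagrand, 2014, Chapter 2) provides sets $\mathcal T_j\subset\mathcal T$ with $|\mathcal T_j|\le2^{2^j}$ and maps $\pi_j:\mathcal T\to\mathcal T_j$ such that
$$
\sup_{B\in\mathcal T}\sum_{j\ge0}2^{j/2}\|B-\pi_jB\|_F\le cw.\tag{B.1}
$$

*Step 1: A blockwise approximation.* Let $j_0=\max\{0,\lfloor\log_2(n/256)\rfloor\}$, so that $n/512\le2^{j_0}\le n$. Define $\bar B$ by
$$
\bar B^{(\ell)}=(\pi_{j_0+\ell}B)^{(\ell)}.
$$
By (B.1),
$$
\sqrt n\,\beta(B-\bar B)\le cw.\tag{B.2}
$$
Let $P_i$ retain the columns in blocks $0,\dots,i$. Telescoping within each block gives
$$
B-\bar B=\sum_{i\ge0}(\pi_{j_0+i+1}B-\pi_{j_0+i}B)P_i.\tag{B.3}
$$

Let $\mathcal F_i$ contain all possible $i$th summands in (B.3), together with the blocks $A^{(i)}$ for $A\in\mathcal T_{j_0+i}$ when block $i$ exists. Then $|\mathcal F_i|\le e^{3n2^i}$, and each member has rank at most $2^{i+1}$. For such a member $A$, the function $H\mapsto\|HA\|_*$ is $\|A\|_F$-Lipschitz and has mean at most $\sqrt{n2^{i+1}}\|A\|_F$. Therefore
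$$
\zeta=\sup_i\ \max_{0\ne A\in\mathcal F_i}\frac{\|HA\|_*}{\sqrt{n2^i}\,\|A\|_F}
\quad\text{satisfies}\quad
P(\zeta>\sqrt2+v)\le\sum_{i\ge0}e^{(3-v^2/2)n2^i}.
$$
In particular, $\mathbb E\zeta\le c$ and $P(\zeta>5)\le2e^{-n}$. Equations (B.1) and (B.3) give
$$
\|H(B-\bar B)\|_*\le c\zeta w.\tag{B.4}
$$
Also $\|H\bar B\|_*\le\sum_\ell\|H\bar B^{(\ell)}\|_*\le\zeta\sqrt n\,\beta(\bar B)$. Together with (B.2), this proves (a).

*Step 2: Intermediate singular values.* Now let $n\ge256m$. For a standard Gaussian $H_0\in\mathbb R^{n\times k'}$ with $k'\le m$, put
$$
f(H_0)=\Big[\sum_{i\le k'}\{\sigma_i(H_0)-\sqrt n\}^2\Big]^{1/2}.
$$
This function is 1-Lipschitz by Mirsky's inequality, and
$$
\mathbb Ef^2\le n^{-1}\mathbb E\|H_0^TH_0-nI\|_F^2=k'(k'+1)\le nk'/32 .
$$
If $\sigma_{\lceil k'/2\rceil}(H_0)<\sqrt n/2$, then $f^2\ge nk'/8$. This event has probability at most $e^{-nk'/64}$.

Take $k=2^\ell$ and $k'=\lceil k/2\rceil$. For a fixed matrix $A$, apply the preceding bound to $H_0=HU$, where $U$ contains the top $k'$ left singular vectors of $A$. Except with probability $e^{-nk/128}$,
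$$
\sigma_{\lceil k/4\rceil}(HA)\ge\tfrac12\sqrt n\,\sigma_{\lceil k/2\rceil}(A).\tag{B.5}
$$
If $A$ has rank below $k'$, this is trivial. As $|\mathcal T_{j_0+\ell}|\le e^{nk/256}$, inequality (B.5) holds for all possible blocks $A=\bar B^{(\ell)}$ and all $\ell$, except with probability $2e^{-n/256}$.

*Step 3: Summing the blocks.* Every nonincreasing nonnegative sequence satisfies $\sum_\ell2^\ell\sigma_{\lceil2^\ell/4\rceil}\le11\sum_i\sigma_i$. Deleting columns cannot increase singular values. Hence (B.5) gives
$$
\|H\bar B\|_*\ge\frac1{11}\sum_\ell2^\ell\sigma_{\lceil2^\ell/4\rceil}(H\bar B^{(\ell)})\ge\frac{\sqrt n}{22}\sum_\ell2^\ell\sigma_{\lceil2^\ell/2\rceil}(\bar B^{(\ell)}).
$$
For $k=2^\ell$, Weyl's inequality and the bound $\sigma_i(A)\le\|A\|_F/\sqrt i$ imply
$$
\sigma_{\lceil k/2\rceil}(\bar B^{(\ell)})\ge\sigma_k(B^{(\ell)})-\sqrt{2/k}\,\|B^{(\ell)}-\bar B^{(\ell)}\|_F .
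$$
Consequently,
$$
\|H\bar B\|_*\ge\frac{\sqrt n}{22}\{\alpha(B)-\sqrt2\,\beta(B-\bar B)\}.
$$
Combining this with (B.2) and (B.4) on the event $\zeta\le5$ proves (b). ∎
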